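# On the Partition Function and the Chain Rule for Random MAP Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Jaakkola (2012) expressed the log-partition function through alternating expectations and maximizations over low dimensional Gumbel perturbations, and deduced that the expected perturbed MAP value bounds it from above. We obtain both statements directly from the chain rule of probability. The chain rule splits the perturbed potential into the log-partition function and one term per variable, and the maximum of each term has mean zero. The argument needs no recursively defined potentials, no exchange of expectations with maximizations, and no lifted model for overlapping perturbations. It also strengthens the upper bound to an inequality that holds for every realization of the noise.

## 1. Introduction

Many probabilistic models are easier to optimize than to normalize. In an attractive Ising model, for example, a graph cut finds the maximum a-posteriori (MAP) assignment, while computing the partition function exactly is #P-hard. It is therefore useful to know what a MAP solver can reveal about the partition function.

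Hazan & Jaakkola (2012) gave an answer based on random perturbations. Their main theorem is an exact formula for the log-partition function in which each variable receives its own noise. Its corollary is an upper bound that can be estimated by repeated calls to a MAP solver. They proceed in three stages. A backward recursion on auxiliary potentials gives the formula. Exchanging expectations with maximizations gives the bound for single variable perturbations. A lifted model with consistency constraints then extends the bound to overlapping sets of variables.

We replace these stages with one decomposition. Once the potential is written in terms of conditional probabilities, the log-partition function appears as an additive constant, and every other term has expected maximum zero. Removing these terms from last to first gives the formula. Maximizing them from first to last gives the bound. The original proof of the formula is already short, so the saving there is modest. It is larger for the bound, which no longer passes through the formula.

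After fixing notation, we prove the one property of the Gumbel distribution that we need. We then derive the formula and the bound, and close by comparing the argument with earlier ones.

## 2. Background

Let $Y = Y_1\times\cdots\times Y_n$ and let $\phi: Y\to[-\infty,\infty)$ be a potential, where the value $-\infty$ marks an excluded assignment. The partition function and the Gibbs distribution are

$$Z=\sum_{y\in Y} e^{\phi(y)},\qquad p(y)=e^{\phi(y)}/Z .$$

For now the sets $Y_i$ are finite and $Z>0$. Section 4.2 covers the remaining discrete cases.

Write $y_{<i}=(y_1,\dots,y_{i-1})$. The chain rule $p(y)=\prod_i p(y_i\mid y_{<i})$ reads

$$\phi(y)=\log Z+\sum_{i=1}^n\log p(y_i\mid y_{<i}). \tag{1}$$

When $y_{<i}$ has probability zero, we let $p(\cdot\mid y_{<i})$ be any distribution on $Y_i$. With $\log 0=-\infty$, equation (1) then holds for excluded assignments too, since their shortest prefix of probability zero contributes a zero factor.

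A *Gumbel variable* is a random variable $\gamma$ with distribution function

$$F(t)=\exp\big(-e^{-(t+c)}\big),$$

where $c$ is Euler's constant. Equivalently, $e^{-(\gamma+c)}$ is exponential with mean one. Euler's integral $\int_0^\infty e^{-s}\log s\,ds=-c$ therefore gives $E\gamma=0$.

## 3. Max-Statistics

Shifting a Gumbel variable raises its distribution function to a power. This yields the classical max-stability property (Gumbel, 1954), which we need only for normalized weights.

**Lemma 1.** *If $q$ is a probability distribution and the $\gamma(a)$ are independent Gumbel variables, then $\max_a\{\log q(a)+\gamma(a)\}$ is a Gumbel variable. In particular, its mean is zero.*

**Proof:** The maximum is at most $t$ with probability

$$\prod_a F\big(t-\log q(a)\big)=\prod_a F(t)^{q(a)}=F(t). \qquad\square$$

## 4. Low Dimensional Perturbations

Every term of the sum in (1) has the form that Lemma 1 requires. This is enough to prove Theorem 1 of Hazan & Jaakkola (2012).

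**Theorem 1.** *Let $\gamma_i(y_i)$, for $i=1,\dots,n$ and $y_i\in Y_i$, be independent Gumbel variables, and write $\gamma_i=\{\gamma_i(y_i)\}_{y_i\in Y_i}$. Then*

$$\log Z=E_{\gamma_1}\max_{y_1}\cdots E_{\gamma_n}\max_{y_n}\Big\{\phi(y)+\sum_{i=1}^n\gamma_i(y_i)\Big\}. \tag{2}$$

**Proof:** By (1), the expression in braces is

$$\log Z+s_1+\cdots+s_n,\qquad s_i=\log p(y_i\mid y_{<i})+\gamma_i(y_i).$$

Lemma 1 gives $E_{\gamma_i}\max_{y_i}s_i=0$ for every $y_{<i}$. The terms to the left of $s_i$ involve neither $y_i$ nor $\gamma_i$, so they pass through $E_{\gamma_i}\max_{y_i}$ as an additive constant (possibly $-\infty$). The operations in (2) thus erase $s_n,\dots,s_1$ in turn and leave $\log Z$. $\square$

### 4.1. Upper Bounds on the Partition Function

To show that the perturbed MAP value is large, it suffices to exhibit one good assignment. We obtain it by maximizing the same terms in forward order. The chain rule applies to any list of random variables, so overlapping sets of coordinates need no separate treatment.

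**Theorem 2.** *Let $\alpha_1,\dots,\alpha_m$ be subsets with union $\{1,\dots,n\}$, and let $y_{\alpha}$ denote the restriction of $y$ to $\alpha$. Let the $\gamma_j(y_{\alpha_j})$ be independent Gumbel variables, one for each $j$ and each value of $y_{\alpha_j}$, and set*

$$U=\max_y\Big\{\phi(y)+\sum_{j=1}^m\gamma_j(y_{\alpha_j})\Big\}.$$

*There are independent Gumbel variables $G_1,\dots,G_m$, determined by the perturbations, such that*

$$U\ \ge\ \log Z+G_1+\cdots+G_m. \tag{3}$$

*In particular, $\log Z\le E\,U$.*

**Proof:** Under $p$, consider the random variables $x_j=y_{\alpha_j}$, which together determine $y$. For $j=1,\dots,m$, let $\hat x_j$ attain

$$G_j=\max_{x_j}\big\{\log p(x_j\mid \hat x_{<j})+\gamma_j(x_j)\big\},$$

with ties broken in a fixed order. Every choice has positive conditional probability, so $\hat x_1,\dots,\hat x_m$ are the restrictions of a single assignment $\hat y$. By the chain rule, $p(\hat y)=\prod_j p(\hat x_j\mid\hat x_{<j})$, and hence

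$$U\ \ge\ \phi(\hat y)+\sum_j\gamma_j(\hat x_j)\ =\ \log Z+\sum_j G_j .$$

The arrays $\gamma_1,\dots,\gamma_{j-1}$ determine $\hat x_{<j}$ and $G_1,\dots,G_{j-1}$, and they are independent of $\gamma_j$. Conditionally on them, $G_j$ is Gumbel by Lemma 1. The $G_j$ are therefore independent Gumbel variables. $\square$

The inequality $\log Z\le E\,U$ is Corollary 1 of Hazan & Jaakkola (2012), and the choice $\alpha_j=\{j\}$ gives their equation (5). The assignment $\hat y$ serves only in the proof, and evaluating $U$ remains a single MAP problem. Equality holds in (3) when the subsets are the $n$ singletons and $p$ is a product distribution.

Because (3) holds for every realization, the expectation can be replaced by any monotone statistic. For example, $X\mapsto-\frac1\lambda\log E\,e^{-\lambda X}$ is nondecreasing for $\lambda\neq0$, and $E\,e^{-\lambda G_j}=e^{\lambda c}\,\Gamma(1+\lambda)$ for $\lambda>-1$. Thus, for $\lambda\in(-1,0)\cup(0,\infty)$,

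$$\log Z\ \le\ mc+\frac m\lambda\log\Gamma(1+\lambda)-\frac1\lambda\log E\,e^{-\lambda U}. \tag{4}$$

For singletons these are the Fréchet and Weibull bounds of Balog et al. (2017), who proved them by a further induction based on a clamping lemma.

### 4.2. General Discrete Spaces

If $Z=0$, then $E\,U$ and both sides of (2) equal $-\infty$.

Suppose next that the $Y_i$ are countable, and read maxima as suprema. The proof of Lemma 1 is unchanged. Moreover, for every integer $t$,

$$\sum_a P\big[\log q(a)+\gamma(a)>t\big]=\sum_a\big(1-F(t)^{q(a)}\big)\le-\log F(t)<\infty .$$

By the Borel–Cantelli lemma, almost surely only finitely many terms exceed each $t$, so the supremum is attained. Both proofs therefore apply whenever $0<Z<\infty$, with (3) holding almost surely.

If $Z=\infty$, set $\phi$ to $-\infty$ outside a finite set. This can only decrease $E\,U$ and the right side of (2), while the truncated partition function can be made arbitrarily large. Both quantities therefore equal $+\infty=\log Z$.

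## 5. Related Work

Theorem 1 and the bound $\log Z\le E\,U$ are due to Hazan & Jaakkola (2012). The later account by Hazan et al. (2016) keeps the same recursive proof of the formula, and Hazan et al. (2013) refine the exchange step into a sequence of bounds. For counting subsets of the Boolean cube, a bound with logistic perturbations was proved earlier by Barvinok & Samorodnitsky (2007).

Our proof of Theorem 1 is a normalized form of the original. At prefixes of positive probability, $\log p(y_i\mid y_{<i})$ is the difference of two consecutive auxiliary potentials of Hazan and Jaakkola. In their proof each step produces a new potential, which must be identified and passed to the next step. In ours each step returns zero.

The closest precedent for our proof of Theorem 2 is Liu & Yin (2026, Lemma 3.6 and Remark 3.7). For binary variables and positive weights, they recover Theorem 1 as a variational principle over sequential decision rules. Their optimal rule follows the conditional probabilities of the Gibbs distribution, and is the binary counterpart of $\hat y$. They also note that revealing all the noise in advance gives the upper bound. Their proof uses a one-bit entropy identity and a Kullback–Leibler decomposition at each node, and then telescopes in expectation. We use neither entropy nor divergence, and we allow arbitrary label sets, excluded assignments and overlapping perturbations.

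The individual ingredients are known. The view of Lemma 1 through powers of a distribution function is explained by Liu (2025). The rule defining $\hat y$ is ordinary ancestral sampling by the Gumbel-max trick (see, e.g., Kim et al., 2026, Section 2.2). In econometrics, the recursion behind (2) is the dynamic logit recursion (Rust, 1987), and replacing value functions by logarithms of conditional choice probabilities is the idea of Hotz & Miller (1993) and Arcidiacono & Miller (2011). Our contribution is to use these ingredients to prove the formula and the general bound from one decomposition. We are not aware of an earlier statement of (3).

## 6. Discussion

The formula and the bound rest on two facts: a joint probability is a product of conditional probabilities, and each conditional distribution sums to one. The only calculation left is the single line in Lemma 1. Some version of it is unavoidable, since its mean zero conclusion is Theorem 1 for $n=1$ and $Z=1$.

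The proof also locates the slack in the upper bound. The assignment $\hat y$ commits to each block of variables before seeing the later perturbations, and its expected perturbed score is exactly $\log Z$. The gap $E\,U-\log Z$ is what the MAP solver gains by seeing all the perturbations at once.
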